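# Derivative-Free Methods for Sums of Monotone Mappings With a Separate Evaluation Bound for Each Summand

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Large monotone systems are often assembled from small pieces, yet derivative-free projection methods evaluate every piece at every step. We consider a convex constrained system whose mapping is a sum of $p$ monotone Lipschitz summands. The $j$th summand acts on $d_j$ known linear combinations of the unknowns and can be evaluated on its own. Let $m=\sum_j d_j$ and $\kappa=LR/\varepsilon$, where $L$ is the sum of the Lipschitz constants, $R$ bounds the distance to a solution and $\varepsilon$ is the target residual. We give a method that evaluates the $j$th summand $O(d_j\log(2p)\log(p\kappa))$ times, for all $j$ in the same run, and makes $O(m\log(p\kappa))$ evaluations in total. A simpler method attains the total $O(m\log(m\kappa))$ with polynomial arithmetic cost. For $\kappa\ge 2^{24}m^4$, these totals are optimal among deterministic methods, and the individual bounds are optimal up to the factor $\log(2p)$. For unconstrained problems, any summand may instead receive a dimension-free bound, which an inertial step accelerates when the summand is a gradient. The other summands then lose one more logarithmic factor.

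**INDEX TERMS** Cutting planes, derivative-free methods, evaluation complexity, inertial effect, nonlinear monotone equations, partial separability.

## I. INTRODUCTION

Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are Euclidean, $\Lambda\subset\mathbb R^n$ is nonempty, closed and convex, and $P_\Lambda$ is the projection onto $\Lambda$.

*Definition 1:* A mapping $Q$ is $\mu$-strongly monotone if $\langle Q(x)-Q(y),x-y\rangle\ge\mu\|x-y\|^2$ for all $x,y$. It is monotone if this holds with $\mu=0$.

*Definition 2:* A mapping $Q$ is $L$-Lipschitz if $\|Q(x)-Q(y)\|\le L\|x-y\|$ for all $x,y$.

We seek $x^*\in\Lambda$ with
$$Q(x^*)=0. \tag{1}$$
An *$\varepsilon$-solution* is a point $x\in\Lambda$ with $\|Q(x)\|\le\varepsilon$.

Solodov and Svaiter [2] solved monotone equations by projecting onto separating hyperplanes, and Zhang and Zhou [3] combined that idea with spectral steps. Awwal *et al.* [1] added an inertial point, used only as a further place to evaluate $Q$, and observed that this reduced the number of evaluations. This raises the question of how small that number can be. Without further structure, order $LR/\varepsilon$ is optimal for unconstrained problems in high dimension [4]. Cutting-plane methods use $n$ evaluations times a logarithm [5].

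The test systems of [1] do have further structure. They have up to $10^5$ unknowns, but no equation involves more than three. This suggests the partially separable form [6]
$$Q(x)=\sum_{j=1}^p E_j^TQ_j(E_jx),\qquad Q_j:\mathbb R^{d_j}\to\mathbb R^{d_j}, \tag{2}$$
where $E_j$ typically selects a few coordinates. A *call* to $Q_j$ returns its value at one chosen point, so one evaluation of $Q$ takes $p$ calls.

Projective splitting [7], [8], variance reduction [9] and methods with separate oracle counts [10]–[12] call summands individually. Their known complexity bounds grow polynomially with $1/\varepsilon$ or with a condition number. For convex minimization, Dong *et al.* [13] obtained a total of $O(m\log(m/\varepsilon))$ subgradient calls, and Ghadiri *et al.* [14] bounded a weighted total. Both rely on an objective function, which (1) lacks. Their bounds also allow a single small summand to receive almost all the calls.

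**Question:** Can a sum of monotone mappings be solved while calling each summand about as rarely as if it were the only unknown one?

We answer yes, under Assumption 1 below. The results are as follows.

1. An $\varepsilon$-solution can be found with $O(d_j\log(2p)\log(p\kappa))$ calls to $Q_j$, simultaneously for all $j$, and $O(m\log(p\kappa))$ calls in total (Theorem 3). The bound for $Q_j$ does not involve $n$, the other dimensions or the overlap pattern. To our knowledge it is new even for convex minimization (Corollary 1).
2. A total of $O(m\log(m\kappa))$ calls is attainable with polynomially many arithmetic operations and projections (Theorem 1).
3. When $\Lambda=\mathbb R^n$, each summand can be assigned a cutting-plane rate, a Lipschitz rate or, if it is a gradient, an accelerated rate (Theorem 3). Nesting one method inside another, as in [15], multiplies their counts. Here the counts remain separate.
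4. At high accuracy, every deterministic method needs $\Omega(d_j\log\kappa)$ calls to every $Q_j$ on a single instance (Theorem 4).

In particular, if the summands have bounded size and comparable cost, all the calls together cost as much as $O(\log(p\kappa))$ evaluations of $Q$.

Section II presents and analyses the algorithms. Section III gives the lower bound and a comparison, and Section IV concludes.

## II. DERIVATIVE-FREE ALGORITHMS AND THEIR COMPLEXITY ANALYSIS

*Assumption 1:*

A. Problem (1) has a solution within a known distance $R$ of a known point $x_0$.

B. $Q$ has the form (2). Each $Q_j$ is monotone and $L_j$-Lipschitz on $\mathbb R^{d_j}$, with $L_j>0$ known, and can be called separately at any point.

C. The set $\Lambda$ and the matrices $E_j$ are known, and $\|E_j\|\le1$.

Put $L=\sum_jL_j$, $m=\sum_jd_j$ and $\kappa=LR/\varepsilon$, and assume $\kappa\ge2$. Both algorithms solve
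$$B(x)+Q(x)=0, \tag{3}$$
where $B$ is a known continuous $\mu$-strongly monotone mapping and $0<\mu\le L$. Continuous strongly monotone mappings of $\mathbb R^n$ are bijective, so (3) has a unique solution $\hat x$. Given a point $x'$ with $\|x'-\hat x\|\le D$ and a number $\eta\in(0,1)$, the algorithms return $\bar x$ with $\|\bar x-\hat x\|\le\eta D$.

For problem (1) we take
$$B(x)=L(x-P_\Lambda x)+\mu(x-x_0),\qquad \mu=\frac{L}{9\kappa^2}. \tag{4}$$
If $\Lambda=\mathbb R^n$, we take $\mu=L/(2\kappa)$ instead.

**Normalization.** Call each $Q_j$ once, at $E_jx'$. Replace $Q_j(u)$ and $B(x)$ by
$$\frac{Q_j(E_jx'+Du)-Q_j(E_jx')}{LD}\qquad\text{and}\qquad\frac{B(x'+Dx)+Q(x')}{LD}.$$
This divides $\mu$ and every $L_j$ by $L$. In describing and analysing a run, we may therefore assume
$$\|\hat x\|\le1,\qquad Q_j(0)=0,\qquad L_j\le1,\qquad \mu\le1.$$

**Lifting.** Attach to each summand a variable $\zeta=(u,y,t)\in\mathbb R^{r_j}$, where $u,y\in\mathbb R^{d_j}$ and $r_j=2d_j+1$. Define $v(\zeta)=t-\langle u,y\rangle$ and
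$$\ell_{a,g}(\zeta)=t-\langle g,u\rangle-\langle y,a\rangle+\langle g,a\rangle=v(\zeta)+\langle u-a,y-g\rangle. \tag{5}$$
The function $\ell_{a,g}$ is affine. Its value at $\zeta$ is $v(\zeta)$ whenever $a=u$ or $g=y$.

Let $\hat u_j=E_j\hat x$, $\hat y_j=Q_j(\hat u_j)$ and $\hat\zeta_j=(\hat u_j,\hat y_j,\langle\hat u_j,\hat y_j\rangle)$. Each of these three components has norm at most one. Monotonicity gives
$$\ell_{a,Q_j(a)}(\hat\zeta_j)\ge0\quad\text{for all }a. \tag{6}$$
For $y=(y_1,\dots,y_p)$, let $X(y)$ be the solution of $B(x)+\sum_jE_j^Ty_j=0$. Finding it needs no calls. For $x=X(y)$,
$$\sum_j\ell_{E_jx,y_j}(\hat\zeta_j)=-\langle B(x)-B(\hat x),x-\hat x\rangle\le-\mu\|x-\hat x\|^2. \tag{7}$$

We use two published results.

**(F1)** (Vaidya [16].) Given $N$ and $\rho\in(0,1/2]$, a deterministic method generates $O(N\log(N/\rho))$ points $\zeta^k\in[-2,2]^N$, receiving a nonzero vector $c_k$ after each. When it stops, the set
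$$\{\zeta\in[-2,2]^N:\langle c_k,\zeta-\zeta^k\rangle\le0\text{ for all }k\}$$
contains no ball of radius $\rho$. Its arithmetic cost is polynomial in $N$ and $\log(1/\rho)$.

**(F2)** (Grünbaum's inequality, in the form of [17].) For a log-concave probability density, every halfspace whose boundary contains the mean has probability at least $1/e$.

### Algorithm 1: Lifted Cutting Planes

**Inputs:** Set $N=2m+p$, $G=5m^2/\mu$ and $\rho=\mu\eta^2/(8pG)$. Run the method of (F1). Answer its $k$th point $(\zeta_1,\dots,\zeta_p)$, where $\zeta_j=(u_j,y_j,t_j)$, by Steps 1–3.

**Step 1:** If $v(\zeta_j)\le0$ for some $j$, call $g=Q_j(u_j)$ for one such $j$ and put $\varphi_k(\zeta')=-\ell_{u_j,g}(\zeta'_j)$.

**Step 2:** Otherwise put $x^k=X(y)$ and $\varphi_k(\zeta')=\sum_j\ell_{E_jx^k,y_j}(\zeta'_j)$. Such an index $k$ is called *free*.

**Step 3:** Return $c_k=\nabla\varphi_k$.

**Step 4:** When the method stops, find a probability vector $\alpha$ with
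$$\sum_k\alpha_k\varphi_k\ge-2G\rho\quad\text{on }[-3/2,3/2]^N. \tag{8}$$
Output $\bar x=\sum_{k\text{ free}}\alpha_kx^k\big/\sum_{k\text{ free}}\alpha_k$.

Algorithm 1 controls only the total number of calls. To control each summand, Algorithm 2 gives it its own localization set and a temperature that rises with every call.

### Algorithm 2: Separate Localization With Inertial Models

**Inputs:** Choose a partition $\mathcal D\cup\mathcal L\cup\mathcal G$ of $\{1,\dots,p\}$ such that $Q_j$ is a gradient for $j\in\mathcal G$. Set
$$\omega=\max\Big\{1,\Big\|\sum_{j\notin\mathcal D}E_j^TE_j\Big\|\Big\},\quad \gamma=\frac{\mu\eta^2}{8},\quad \rho=\frac{\gamma}{12p},\quad\lambda=\log\frac3\rho,\quad \pi_j=\frac1{2p}+\frac{d_j}{2m}.$$
For $j\in\mathcal D$, let $K_j$ be the ball of radius 3 about the origin of $\mathbb R^{r_j}$, and set $H_j=0$ and $\theta_j=\pi_j\gamma/(r_j\lambda)$. Start a clock at time 0.

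**Step 1:** For $j\in\mathcal D$, let $\zeta_j=(u_j,y_j,t_j)$ be the mean of the density proportional to $e^{-H_j/\theta_j}$ on $K_j$.

**Step 2:** If $v(\zeta_j)<0$ for some $j\in\mathcal D$, call $g=Q_j(u_j)$ for one such $j$. Replace $K_j$ by $K_j\cap\{\ell_{u_j,g}\ge0\}$, multiply $\theta_j$ by $1+1/(6r_j\lambda)$, and go to Step 1.

**Step 3:** Find $x$ with $B(x)+\sum_jE_j^Ty_j=0$. For $j\in\mathcal D$, use $y_j$ from Step 1. For $j\notin\mathcal D$, use $y_j=M_j(E_jx)$, where $M_j$ is the current affine monotone model defined below.

**Step 4:** Let $\tau$ be the largest time step that passes neither time 1 nor the end of a model's period and satisfies
$$\tau\le\frac{\rho\theta_j}{5\|\nabla\ell_{E_jx,y_j}\|^2}\quad\text{for all }j\in\mathcal D.$$
Hold $x$ and $y$ for time $\tau$, and add $\tau\ell_{E_jx,y_j}$ to $H_j$ for $j\in\mathcal D$.

**Step 5:** At time 1, output the time average $\bar x$ of $x$. Otherwise renew the models whose periods have ended and go to Step 1.

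**The models.** For $j\notin\mathcal D$, divide $[0,1]$ into $N_j$ periods $[T_{i-1},T_i]$ of lengths $\Delta_i$. Let $z_i$ be the average of $E_jx$ over period $i$, and let $\bar z_i$ be its average over $[0,T_i]$. Put $z_{-1}=z_0=\bar z_0=0$.

For $j\in\mathcal L$, take $N_j=\lceil\omega L_j/\gamma\rceil$ and $T_i=i/N_j$. In period $i$ use
$$M_j(u)=2Q_j(z_{i-1})-Q_j(z_{i-2})+2L_j(u-z_{i-1}). \tag{9}$$

For $j\in\mathcal G$, take $N_j=\lceil\sqrt{2\omega L_j/\gamma}\,\rceil$ and $T_i=(i/N_j)^2$. In period $i$ use
$$M_j(u)=Q_j(w_i)+\frac{4L_j}{N_j^2\Delta_i}(u-z_{i-1}),\qquad w_i=\frac{T_{i-1}\bar z_{i-1}+\Delta_iz_{i-1}}{T_i}. \tag{10}$$
Each period needs at most one new call.

*Remark 1:* The functions (5) underlie Fitzpatrick's representation of monotone operators [18]. Their sums correspond to the separators of projective splitting [7], and the choice of $j$ resembles the greedy rule in [8]. Condition (8) is an accuracy certificate in the sense of [5]. The point used here is that the sign of $v$ shows, *before a call is made*, that the call will yield a central or deeper cut. This removes the need for the inner approximations of [13]. Algorithm 2 also draws on continuous exponential weights [19] and on Clarkson's reweighting [20].

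*Remark 2:* Model (9) comes from Malitsky and Tam [21], and (10) from Nesterov's acceleration [22]. Running such models at different frequencies is the idea of sliding [10], [11]. For $i\ge2$,
$$w_i=\bar z_{i-1}+\frac{\Delta_iT_{i-2}}{T_i\Delta_{i-1}}(\bar z_{i-1}-\bar z_{i-2}).$$
Thus $w_i$ is an inertial point that, as in [1], serves only for evaluation.

**Lemma 1:** *Suppose Assumption 1 holds and $B$ is given by (4). In the original variables, $\|\hat x-x_0\|\le R$. If $\|\bar x-\hat x\|\le R/(2\kappa)$, then $P_\Lambda\bar x$ is an $\varepsilon$-solution.*

*Proof:* Let $x^*$ solve (1) with $\|x^*-x_0\|\le R$. Put $s=\|\hat x-P_\Lambda\hat x\|$ and $q=\|\hat x-x_0\|$. Take the inner product of (3) with $\hat x-x^*$. Monotonicity and the projection inequality give
$$0\ge Ls^2+\mu q(q-R).$$
Hence $q\le R$ and $Ls^2\le\mu R^2/4$.

For $\mu=L/(9\kappa^2)$, we obtain $Ls\le\varepsilon/6$ and $\|Q(\hat x)\|\le Ls+\mu R\le5\varepsilon/18$. Also $L\|P_\Lambda\bar x-\hat x\|\le\varepsilon/2+\varepsilon/6$. Since $Q$ is $L$-Lipschitz, $\|Q(P_\Lambda\bar x)\|\le17\varepsilon/18$.

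If $\Lambda=\mathbb R^n$ and $\mu=L/(2\kappa)$, then $s=0$ and $\|Q(\hat x)\|\le\varepsilon/2$, which again suffices. □

In the next two lemmas, $S_j$ denotes the following integral over the time elapsed in Algorithm 2:
$$S_j=\int\langle E_jx-\hat u_j,\;y_j-\hat y_j\rangle.$$

**Lemma 2:** *Let $j\in\mathcal D$, $W_j=r_j\lambda\theta_j$ and $a_j=\int E_jx$. At every stage of Algorithm 2,*
$$S_j\ge W_j-2\pi_j\gamma-\rho(10+\|a_j\|). \tag{11}$$
*Moreover, Step 2 has called $Q_j$ at most $12r_j\lambda\log(W_j/(\pi_j\gamma))$ times.*

*Proof:* Drop the index $j$. Let $\nu$ be the uniform probability measure on the initial ball, and define
$$\Pi=-\theta\log\int_Ke^{-H/\theta}\,d\nu.$$
Initially $\Pi=0$ and $W=\pi\gamma$.

*Effect of a call.* By (5), the mean satisfies $\ell_{u,g}(\zeta)=v(\zeta)<0$. By (F2), the cut removes at least a fraction $1/e$ of the integral. Thus $\Pi$ increases by at least $\theta/3$.

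Raising $\theta$ cannot decrease $\Pi$, because $e^{-\Pi}$ is the power mean of order $1/\theta$ of the function $\mathbf 1_Ke^{-H}$. Meanwhile $W$ increases by $\theta/6$. Hence $\Pi$ gains at least twice as much as $W$.

*Effect of a time step.* Let $\ell=\ell_{Ex,y}$. Its expectation under the current density is $\ell(\zeta)=v(\zeta)\ge0$. Its range on $K$ has length at most $6\|\nabla\ell\|$. By Hoeffding's lemma, the change in $\Pi$ is
$$-\theta\log\mathbb E\,e^{-\tau\ell/\theta}\ge\tau v(\zeta)-\frac{36\tau^2\|\nabla\ell\|^2}{8\theta}\ge-\tau\rho.$$
The elapsed time is at most one, so
$$\Pi\ge2(W-\pi\gamma)-\rho. \tag{12}$$

*Upper bound.* Let $U$ be the ball of radius $\rho$ about $\hat\zeta+(0,0,5\rho)$. It lies in the initial ball because $\sqrt3+6\rho<3$. Every cut has $\|g\|\le\|u\|\le3$, so $\|\nabla\ell_{u,g}\|<5$. Together with (6), this gives $U\subset K$.

The function $H$ is affine, with $H(\hat\zeta)=S$. Its coefficient of $t$ is the elapsed time, and $\|\nabla H\|\le4+\|a\|$. Hence $H\le S+\rho(9+\|a\|)$ on $U$. Since $\nu(U)=e^{-r\lambda}$,
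$$\Pi\le S+\rho(9+\|a\|)+W.$$
Combining this with (12) proves (11). Finally, each call increases $\log W$ by at least $1/(12r\lambda)$. □

**Lemma 3:** *Algorithm 2 reaches time 1 after finitely many steps, and then $\sum_{j\notin\mathcal D}S_j\ge-\gamma$.*

*Proof:* While the clock stands still, (11) bounds every $W_j$. So Step 2 cannot repeat forever. While the models are fixed, $x$ is bounded, because $\|y_j\|\le3$ for $j\in\mathcal D$ and the equation in Step 3 is strongly monotone. The temperatures never decrease. Thus the time steps are bounded below, except those ending a period or the run. This proves termination.

Fix $j\notin\mathcal D$, and write $\hat u,\hat y$ for $\hat u_j,\hat y_j$. In each period, $u\mapsto\langle u-\hat u,M_j(u)-\hat y\rangle$ is convex. By Jensen's inequality, period $i$ contributes at least
$$\Delta_i\langle z_i-\hat u,M_j(z_i)-\hat y\rangle \tag{13}$$
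to $S_j$. Put $h_i=z_i-z_{i-1}$, so that
$$2\langle z_i-\hat u,h_i\rangle=\|z_i-\hat u\|^2-\|z_{i-1}-\hat u\|^2+\|h_i\|^2. \tag{14}$$

Suppose $j\in\mathcal L$. Let $e_i=Q_j(z_i)-Q_j(z_{i-1})$ and
$$P_i=L_j\|z_i-\hat u\|^2-\langle e_i,z_i-\hat u\rangle+\tfrac12L_j\|h_i\|^2.$$
Since $\|e_i\|\le L_j\|h_i\|$, we have $P_i\ge0$ and
$$\langle e_{i-1},h_i\rangle\ge-\tfrac12L_j(\|h_{i-1}\|^2+\|h_i\|^2).$$
Monotonicity, (9) and (14) now give
$$\langle z_i-\hat u,M_j(z_i)-\hat y\rangle\ge\langle z_i-\hat u,e_{i-1}-e_i+2L_jh_i\rangle\ge P_i-P_{i-1}.$$
Therefore $S_j\ge-L_j\|\hat u\|^2/N_j$.

Suppose $j\in\mathcal G$. Let $f\ge0$ be the convex function with $\nabla f=Q_j-\hat y$ and $f(\hat u)=0$. Put $\beta=4L_j/N_j^2$. We have $\bar z_i-w_i=\Delta_ih_i/T_i$ and $L_j\Delta_i^2/T_i\le\beta$. Smoothness and convexity at $w_i$ yield
$$T_if(\bar z_i)\le T_{i-1}f(\bar z_{i-1})+\Delta_i\langle\nabla f(w_i),z_i-\hat u\rangle+\tfrac\beta2\|h_i\|^2.$$
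By (10) and (14), expression (13) is at least $P_i-P_{i-1}$, where now
$$P_i=T_if(\bar z_i)+\tfrac\beta2\|z_i-\hat u\|^2\ge0.$$
Therefore $S_j\ge-2L_j\|\hat u\|^2/N_j^2$.

In both cases $S_j\ge-\gamma\|E_j\hat x\|^2/\omega$. Summing proves the claim. □

**Theorem 1:** *Under Assumption 1, Algorithm 1 with (4), $x'=x_0$, $D=R$ and $\eta=1/(2\kappa)$ yields an $\varepsilon$-solution $P_\Lambda\bar x$. It uses $O(m\log(m\kappa))$ calls and projections, and a number of arithmetic operations polynomial in $n$, $m$ and $\log\kappa$.*

*Proof:* By (5), $\varphi_k(\zeta^k)\ge0$ in both Steps 1 and 2. The gradient of $\varphi_k$ is nonzero, because it has a nonzero $t$-component.

We check that $\|\nabla\varphi_k\|\le G$. In Step 1 this follows from $\|g\|\le\|u_j\|\le2\sqrt m$. In Step 2, strong monotonicity gives
$$\mu\|x^k-\hat x\|\le\sum_j\|y_j-\hat y_j\|\le3m.$$
Hence $\|x^k\|\le4m/\mu$ and $\|\nabla\varphi_k\|^2\le p+4m+16pm^2/\mu^2\le G^2$.

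Let $\zeta\in[-3/2,3/2]^N$. By (F1), some $\varphi_k$ is positive somewhere within distance $\rho$ of $\zeta$. Thus $\max_k\varphi_k(\zeta)\ge-G\rho$. By the minimax theorem, some $\alpha$ satisfies (8) with $-G\rho$ on the right.

The minimum of $\sum_k\alpha_k\varphi_k$ over the cube is
$$\sum_k\alpha_k\varphi_k(0)-\tfrac32\Big\|\sum_k\alpha_k\nabla\varphi_k\Big\|_1.$$
The ellipsoid method maximizes this explicit concave function over the simplex to accuracy $G\rho$ at polynomial cost. This carries out Step 4.

Let $\sigma$ be the total weight of the free indices. Evaluate (8) at the point obtained from $\hat\zeta$ by adding $1/2$ to every $t_j$. By (6) and (7),
$$-\frac{1-\sigma}2+\frac{\sigma p}2\ge-2G\rho.$$
Since $4G\rho\le1/2$, this gives $\sigma\ge1/(4p)$. Evaluating (8) at $\hat\zeta$ itself gives
$$\mu\sum_{k\text{ free}}\alpha_k\|x^k-\hat x\|^2\le2G\rho.$$
So $\|\bar x-\hat x\|^2\le8pG\rho/\mu=\eta^2$, and Lemma 1 applies.

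There are $O(N\log(N/\rho))=O(m\log(m\kappa))$ steps, each with at most one call. A free step needs one projection. Indeed, for (4), the solution of $B(x)=b$ is
$$x=\frac{b'+LP_\Lambda(b'/\mu)}{L+\mu},\qquad b'=b+\mu x_0,$$
because this point has the same projection as $b'/\mu$. □

**Theorem 2:** *For the normalized problem (3), Algorithm 2 returns $\bar x$ with $\|\bar x-\hat x\|\le\eta$. It calls $Q_j$ at most $36d_j\lambda\log(8p)$ times if $j\in\mathcal D$, and at most $N_j$ times otherwise. The summands in $\mathcal D$ receive at most $36m\lambda\log8$ calls in total.*

*Proof:* Let $V=\int_0^1\|x-\hat x\|^2$. Integrating (7) gives
$$\mu V+\sum_jS_j\le0.$$
Also $\|a_j\|\le1+\sqrt V\le2+V$. Lemmas 2 and 3 and the identity $\sum_j\pi_j=1$ imply
$$\mu V+\sum_{j\in\mathcal D}W_j\le3\gamma+p\rho(12+V).$$
Since $12p\rho=\gamma$ and $p\rho\le\mu/2$,
$$\frac\mu2V+\sum_{j\in\mathcal D}W_j\le4\gamma. \tag{15}$$

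It follows that $\|\bar x-\hat x\|^2\le V\le\eta^2$. It also follows that $W_j/(\pi_j\gamma)\le8p$. Lemma 2 and $r_j\le3d_j$ give the individual bounds.

For the total, suppose $m'=\sum_{j\in\mathcal D}d_j>0$. Use $\pi_j\ge d_j/(2m)$, concavity of the logarithm and (15):
$$\sum_{j\in\mathcal D}d_j\log\frac{W_j}{\pi_j\gamma}\le m'\log\frac{8m}{m'}\le m\log8.\qquad\square$$

We now state the main result in the original variables.

**Theorem 3:** *Suppose Assumption 1 holds.*

*(i) A deterministic method finds an $\varepsilon$-solution while calling each $Q_j$*
$$O\big(d_j\log(2p)\log(p\kappa)\big)$$
*times and making $O(m\log(p\kappa))$ calls in total.*

*(ii) Let $\Lambda=\mathbb R^n$, and choose any partition as in Algorithm 2. A deterministic method finds an $\varepsilon$-solution with the following numbers of calls to $Q_j$:*
$$\begin{cases}O\big(d_j\log(2p)\log(p\kappa)\log\kappa\big),&j\in\mathcal D,\\[2pt] O\big((1+\omega L_jR/\varepsilon)\log\kappa\big),&j\in\mathcal L,\\[2pt] O\big((1+\sqrt{\omega L_jR/\varepsilon}\,)\log\kappa\big),&j\in\mathcal G.\end{cases}$$

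*All implied constants are absolute.*

*Proof:* For (i), place every index in $\mathcal D$. Run Algorithm 2 once with (4), $x'=x_0$, $D=R$ and $\eta=1/(2\kappa)$. Then $\lambda=O(\log(p\kappa))$. Apply Theorem 2 and Lemma 1.

For (ii), use $\mu=\varepsilon/(2R)$ and $\eta=1/2$. Run Algorithm 2 a total of $\lceil\log_2(2\kappa)\rceil$ times on the same equation (3). Start each run from the previous output and halve $D$. After normalization, $L_j/\gamma$ equals $64L_jR/\varepsilon$ in the original units. Theorem 2 and Lemma 1 again apply. Normalization adds one call per summand in each run. □

*Remark 3:* For coordinate selections, $\omega$ is the largest number of summands outside $\mathcal D$ that share a variable, or 1 if there are none. Consider, for example, a smooth gradient in $\mathbb R^n$ plus a monotone Lipschitz term in $d$ variables, with no constraint. Up to logarithms, the gradient is called $1+\sqrt{L_1R/\varepsilon}$ times and the other term $d$ times.

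The same argument covers nonsmooth convex sums, the problem of [13].

**Corollary 1:** *Let $f(x)=\sum_jf_j(E_jx)$, where each $f_j$ is convex and 1-Lipschitz on $\mathbb R^{d_j}$ and the known matrices satisfy $\|E_j\|\le1$. Suppose $f$ has a minimizer in the unit ball and $0<\varepsilon\le1$. A point with $f(\bar x)\le\min f+\varepsilon$ can be found with $O(d_j\log(2p)\log(2p/\varepsilon))$ subgradient calls to $f_j$, for all $j$ simultaneously.*

*Proof:* Take $\mu=\varepsilon$ and $B(x)=\varepsilon x$, and let $\hat x$ minimize $f+\varepsilon\|\cdot\|^2/2$. Then $\|\hat x\|\le1$ and $f(\hat x)\le\min f+\varepsilon/2$. Choose $\hat y_j\in\partial f_j(E_j\hat x)$ with $B(\hat x)+\sum_jE_j^T\hat y_j=0$.

Place all indices in $\mathcal D$ and skip the normalization. For such indices, the analysis uses only (6), (7) and the bounds $\|\hat x\|\le1$, $\|\hat y_j\|\le1$ and $\|g\|\le3$. These all hold for subgradients. Apply Theorem 2 with $\eta=\varepsilon/(2p)$, noting that $f$ is $p$-Lipschitz. □

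## III. LOWER BOUND AND COMPARISON

The following bound adapts the construction of Nemirovsky and Yudin [23], with local smoothing as in [24]. We prove it in the form needed here.

**Theorem 4:** *Let $n=m$, $\Lambda=\mathbb R^n$ and $L_j=L/p$, and let the $E_j$ select disjoint blocks of sizes $d_j$. Suppose*
$$S=\Big\lfloor\tfrac1{12}\log_2\frac{\kappa}{256m^3}\Big\rfloor\ge1.$$
*Consider a deterministic method that finds an $\varepsilon$-solution of every such problem satisfying Assumption 1. On some instance it calls every $Q_j$ at least $d_jS$ times.*

*Proof:* Put $\delta=128^{-S}/(32m)$. After scaling and translation, we may take $x_0=0$, $R=\sqrt m$ and $L_j=4/\delta$. The choice of $S$ then gives
$$\varepsilon\le\frac{32^{-S}}{2\sqrt m}. \tag{16}$$
We answer calls to each block independently. Fix a block of size $d$.

*Construction.* We build a maximum $F$ of convex 1-Lipschitz pieces in stages $r=0,\dots,S-1$, each lasting $d$ calls. Set
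$$\rho_r=4^{-r},\qquad s_r=32^{-r},\qquad b_0=0,\qquad b_{r+1}=b_r-s_r\rho_r/8.$$
Stage $r$ has a centre $c_r$, with $c_0=0$. It begins by adding the piece
$$b_r+s_r(\|u-c_r\|_\infty-\rho_r).$$

Suppose the $k$th call of the stage is at $a$. Among the coordinates not yet used in this stage, choose $i$ maximizing $|a_i-c_{r,i}|$. Choose $\sigma_i=\pm1$ with $\sigma_i(a_i-c_{r,i})\ge0$, and add the piece
$$b_r+s_r\sigma_i(u_i-c_{r,i})-k\delta.$$
Answer with the gradient at $a$ of the Moreau envelope, with parameter $\delta/4$, of the current maximum.

At the end of the stage put $c_{r+1}=c_r-\rho_r\sigma/2$. After the last stage add the constant piece $b_S$. Let $f$ be the Moreau envelope of the final maximum $F$, and put $Q_j=\nabla f$. This mapping is monotone and $(4/\delta)$-Lipschitz.

*Consistency.* Consider a call at $a$ in stage $r$, and put $A=(\|a-c_r\|_\infty-\rho_r)_+$. The current maximum at $a$ is at least
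$$b_r+s_rA-d\delta. \tag{17}$$
Later pieces of this stage lie at least $\delta$ below the current maximum at $a$, by the choice of $i$.

Let $U_q(u)=b_q+s_q\|u-c_q\|_\infty$. The triangle inequality gives, for every $u$,
$$U_{q+1}(u)\le b_q+s_q(\|u-c_q\|_\infty-\rho_q)_+-s_q\rho_q/16\le U_q(u).$$
Hence all pieces of later stages, and the final constant, are at most $U_{r+1}$. Since $d\delta\le s_r\rho_r/32$, they also lie at least $\delta$ below the current maximum at $a$.

Thus $F$ equals the current maximum within distance $\delta/2$ of $a$. The proximal point lies within $\delta/4$ of $a$, so the answer given was $\nabla f(a)$.

*Solution.* We have $\|c_S-c_{r+1}\|_\infty\le\rho_r/6$. Every piece of stage $r$ therefore has value at most $b_r-s_r\rho_r/3\le b_S$ at $c_S$. So $c_S$ minimizes $F$ and $f$, with value $b_S$. Since $\|c_S\|_\infty\le1$ in each block, Assumption 1 holds.

*Residual.* By (17), $f\ge F-\delta/8$ and $b_S\le b_{r+1}$,
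$$f(a)-b_S\ge s_r(A+\rho_r/16).$$
Also $\|a-c_S\|\le\sqrt d\,(A+2\rho_r)$. Convexity and (16) give
$$\|\nabla f(a)\|\ge\frac{s_r}{32\sqrt d}\ge\frac{32^{-S}}{\sqrt m}>\varepsilon.$$
If the method stops with fewer than $dS$ calls to some block, treat that block of its output as the next call and complete the construction arbitrarily. The output is then not an $\varepsilon$-solution. □

For $\kappa\ge2^{24}m^4$, the quantities $S$, $\log(p\kappa)$ and $\log(m\kappa)$ all have order $\log\kappa$. In this range the totals in Theorems 1 and 3(i) are optimal among deterministic methods. The individual bounds in Theorem 3(i) are optimal up to $O(\log(2p))$.

**TABLE 1.** Guaranteed numbers of calls, omitting logarithmic factors.

| Method | Problem | Calls to $Q_j$ | Total calls |
|---|---|---|---|
| Anchored extragradient [4] | Monotone, unconstrained | $\kappa$ | $p\kappa$ |
| Cutting planes [5] | Monotone | $n$ | $pn$ |
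| Dong *et al.* [13] | Convex minimization | $m$ | $m$ |
| Algorithm 1 | Monotone summands | $m$ | $m$ |
| Algorithm 2 | Monotone summands | $d_j$ | $m$ |

Two test problems of [1] illustrate the assumptions.

*Problem 9* has $q_i(x)=2x_i-x_{i-1}-x_{i+1}+e^{x_i}-1$, with missing neighbours set to zero. It is a sum of increasing scalar functions and copies of the monotone mapping $(u_1,u_2)\mapsto(u_1-u_2,u_2-u_1)$. Continuing the exponential linearly above a fixed positive threshold makes every summand Lipschitz and preserves the solution.

*Problem 5* has a nonlinearity in three variables. With $h=1/(n+1)$, an interior equation contributes
$$u\mapsto \tfrac13u-e^{\cos(h(u_1+u_2+u_3))}(0,1,0)^T.$$
The second term is $\sqrt3\,eh$-Lipschitz, so this summand is monotone for $n\ge14$. The end equations are treated in the same way, with an additional scalar summand $u/3$ at each end.

In both cases $p$ and $m$ have order $n$. Either algorithm reaches residual $\varepsilon$ with calls whose combined cost is that of $O(\log(n\kappa))$ evaluations of $Q$.

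## IV. CONCLUSION

For a sum of separately accessible monotone Lipschitz mappings, the number of calls that a summand needs is governed, up to logarithms, by its own dimension. This holds for any overlap pattern and any known closed convex constraint set. In the unconstrained case, gradient summands can also receive inertial acceleration without a polynomial increase in the calls to the others.

The results do not cover systems that can only be evaluated as a whole, or sums that are monotone although their summands are not. Calls may be made at points that do not come from $\Lambda$. Algorithm 1 has polynomial arithmetic cost but is not matrix-free. For Algorithm 2, which uses exact means and many small time steps, only the calls are bounded. An efficient implementation of Algorithm 2 and the removal of the factor $\log(2p)$ remain open.
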